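# Subtraction-Free Cholesky Factorization in Polylogarithmic Depth with Application to the Accuracy of Interior Point Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a rational matrix of full row rank and $Q$ a rational symmetric positive semidefinite matrix, of total encoding length $\ell$. We construct a branch-free program that only adds, multiplies and divides positive numbers, and that factorizes $A(Q+D)^{-1}A^T$ exactly for every positive diagonal $D$. It outputs the Cholesky pivots, and gives each multiplier as a difference of two outputs. Its size is polynomial in $\ell$ and its depth is $O(\log^2\ell)$. Hence, barring overflow and underflow, it loses only $O(\log^2\ell)$ bits in each pivot, however ill-conditioned $A$, $Q$ and $D$ are. The size bound has high degree, so the result is a theoretical one.

## 1 Introduction

An interior point method for the convex quadratic program

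$$(P)\qquad \min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,$$

with $A\in\mathbf R^{m\times n}$ of rank $m$, spends most of its time computing Cholesky factorizations

$$M=A(Q+D)^{-1}A^T=L\Lambda L^T. \tag{1}$$

Here $L$ is unit lower triangular and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ holds the pivots. The data $A$ and $Q$ stay fixed. The positive matrix $D=\mathrm{diag}(d_1,\dots,d_n)$ changes at each iteration and becomes arbitrarily ill-conditioned.

Goldfarb and Scheinberg proved that $L$ is bounded independently of $D$, first for linear programs [7] and then for $(P)$ [8]. These are counterparts of the bounds of Stewart [16] and Todd [17] on scaled projections. Their purpose was to justify a product-form factorization that uses a fixed pivot order. That method is built from a rank-one update [5] whose recurrence for the pivots has no subtractions. Subtractions return as soon as two updates are combined. We ask whether one fixed formula can deliver all the pivots of (1) without cancellation, and with an accuracy that involves no condition number.

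A *subtraction-free program* is a sequence of instructions. Each is an input $d_i$, a positive rational constant, or the sum, product or quotient of two earlier instructions. Its *size* is the number of instructions, and its *depth* is the length of the longest chain of dependent operations. Let $s_{ij}$, $i\ge j$, be the $i$-th diagonal element of $M$ after $j-1$ steps of elimination. Thus $s_{ij}\le M_{ii}$ and $|L_{ij}|\le\sqrt{s_{ij}/\lambda_j}$.

**Theorem 1.1** *Let $A$ be rational of full row rank, let $Q$ be rational, symmetric and positive semidefinite, and let $\ell$ be their total encoding length. In time $\ell^{O(1)}$ one can write a subtraction-free program of size $\ell^{O(1)}$ and depth $O(\log^2\ell)$ with the following property. For every positive diagonal $D$ it computes the pivots of (1), and nonnegative numbers $L_{ij}^{\pm}$, $i>j$, such that*

$$L_{ij}=L^+_{ij}-L^-_{ij},\qquad L^+_{ij}+L^-_{ij}\le \ell^{O(1)}\min\Big\{C_0,\ \sqrt{s_{ij}/\lambda_j}\Big\}.$$

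*Here $C_0\le2^{\ell^{O(1)}}$ does not depend on $D$.*

Small size alone guarantees little accuracy, since each multiplication can double a relative error. It is the depth bound that yields the next statement.

**Corollary 1.2** *Run this program with a relative error of at most $\mathbf u$ in every input, constant and operation, without overflow or underflow. Form each $L_{ij}$ by one final subtraction. There is an absolute constant $c_0$ such that, if $\gamma=\ell^{c_0\log\ell}\,\mathbf u\le1$, the computed values satisfy, for every $D$,*

$$|\hat\lambda_j-\lambda_j|\le\gamma\lambda_j,\qquad|\hat L_{ij}-L_{ij}|\le\gamma\min\Big\{C_0,\ \sqrt{s_{ij}/\lambda_j}\Big\}.$$

Two lines of earlier work are closest to ours. Vavasis [18] and Hough and Vavasis [12] solve weighted least squares problems with errors independent of $D$. Their methods choose a basis or a pivot order for each $D$. Their bounds contain a condition number of $A$, which can be exponential in the length of the data.

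The second line removes subtractions from structured problems; see [4] for a survey. For network matrices this is the elimination of Grassmann, Taksar and Heyman [9], analyzed by O'Cinneide [15]. Fomin, Grigoriev and Koshevoy [6] developed subtraction-free complexity and gave programs of cubic size for spanning tree polynomials. Hertrich, Kober and Loho [10] extended this to regular matroids, that is, to $\det(ADA^T)$ with $A$ totally unimodular. These constructions eliminate one row at a time, and they rely on combinatorial structure that a general $A$ lacks.

Our program is far too large to compete with the method of [8], and it does not exploit sparsity or low rank. Accuracy can also be obtained by exact arithmetic at run time. What the theorem shows is that, for fixed rational data, accurate pivots require neither run-time decisions nor a precision that grows like the logarithm of a condition number.

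Section 2 sets up a calculus of inequalities that a program can witness. Section 3 carries out linear algebra on rational functions that behave approximately like bits. Section 4 finds the order of magnitude of each pivot of $ADA^T$, and Section 5 computes these pivots exactly. Section 6 completes the proofs of the two results above and discusses the depth bound. Section 7 lists applications.

## 2 Subtraction-Free Inequalities

We build one program by appending instructions. A rational function of $d$ is *available* if it is zero or is computed by an instruction already written. For rational functions $y,z,g$ we write

- $y\preceq z$ if $z-y$ is available;
- $|y|\preceq g$ if $g+y$ and $g-y$ are available;
- $y=\mathcal O(g)$ if $|y|\preceq Cg$ for some constant $C$.

A *constant* is a positive rational number with $\ell^{O(1)}$ bits. For vectors and matrices these relations are meant elementwise. Each of them asserts that certain functions have been computed, so it is stronger than the corresponding numerical inequality. Identities between rational functions, on the other hand, may be used freely. Signed quantities are stored against a positive background in a related way in [13].

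A *stage* is a batch of $\ell^{O(1)}$ instructions, written in polynomial time, that adds $O(\log^2\ell)$ to the depth. **Every assertion below about availability means that it can be made true in a bounded number of stages.** All index sets have size $\ell^{O(1)}$. Indexed steps are performed for all indices in parallel, and long sums and products are evaluated by balanced trees.

The relation $\preceq$ is transitive. It is preserved by addition and by multiplication by an available function. If $g\ne0$ is available and $g\preceq h$, then $1/h\preceq1/g$. The identity

$$2(gh\pm yz)=(g+y)(h\pm z)+(g-y)(h\mp z) \tag{2}$$

shows that $|y|\preceq g$ and $|z|\preceq h$ imply $|yz|\preceq gh$. For available $g,h$ and an integer $2\le p\le\ell^{O(1)}$ we have

$$gh\preceq g^2+h^2,\qquad g\preceq1+g^p. \tag{3}$$

Indeed, the two differences are $(g^3+h^3)/(g+h)$ and $(1+g^{p+1}+\dots+g^{2p-1})/(1+g+\dots+g^{p-1})$.

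We write $\bar b=1-b$. For any $b_1,\dots,b_k$,

$$1-\prod_{l}\bar b_l=\sum_j b_j\prod_{l>j}\bar b_l. \tag{4}$$

If all $b_l$ and $\bar b_l$ are available, this gives $1-\sum_lb_l\preceq\prod_l\bar b_l\preceq1$.

We also use Berkowitz's formula [2]. The coefficient vector of the characteristic polynomial of an $r\times r$ matrix is a product of $r$ Toeplitz matrices. Up to sign, their elements are $0$, $1$, diagonal elements of the matrix, or products $v^TG^kw$, where $k<r$ and $G,v,w$ are blocks of the matrix. So these coefficients result from two rounds of iterated matrix multiplication.

**Lemma 2.1**

*(a) Sums and products of polynomially many $\mathcal O(1)$ matrices are $\mathcal O(1)$. So are the determinant and adjugate of an $\mathcal O(1)$ matrix.*

*(b) If $|y|\preceq g_j$ and $g_j\neq0$ for $j=1,\dots,k$, then $|y|\preceq k/\sum_jg_j^{-1}$.*

*(c) Let $N$ be a power of two with $k\le N\le\ell^{O(1)}$, and let $g_1,\dots,g_k$ be available and nonzero. If $y=\mathcal O(1)$ and $y=\mathcal O(g_j^N)$ for all $j$, then $y=\mathcal O(g_1\cdots g_k)$.*

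**Proof.** Part (a) follows from (2) and Berkowitz's formula. For (b), add the relations $|y/g_j|\preceq1$. For (c), pad the list with ones so that $k=N$. Applying the first relation in (3) along a binary tree gives $\prod_jg_j^{-1}\preceq\sum_jg_j^{-N}$. Now use (b). □

One familiar rule is missing: we may not assume that a square is nonnegative.

**Example 2.2** A program of depth $h$ in one variable $t$ computes a quotient of two polynomials with nonnegative coefficients and degree at most $2^h$. Such polynomials have no zero $t\neq0$ with $|\arg t|<\pi/2^h$. For small $\epsilon>0$, the zeros of $(1-t)^2+\epsilon t$ have argument about $\pm\sqrt\epsilon$. This function therefore needs depth $\Omega(\log(1/\epsilon))$.

The usual proof that a pivot is positive writes it as a sum of squares, and for ill-conditioned data it would call for an exponentially small $\epsilon$. We shall arrange to use nonnegativity only for squares of numbers whose binary digits are at hand.

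## 3 Linear Algebra with Inexact Bits

Fix a nonzero available function $\eta\preceq1$. We write $y\equiv z$ for $y-z=\mathcal O(\eta)$, and $y\lesssim z$ if $y\preceq z+C\eta$ for some constant $C$. By $|y|\lesssim g$ we mean $\pm y\lesssim g$.

Among $\mathcal O(1)$ functions, congruences can be added and multiplied. The relation $\lesssim$ is preserved by addition and by available $\mathcal O(1)$ multipliers. Applying (2) to $g+C\eta$ and $h+C\eta$ shows that $|y|\lesssim g$ and $|z|\lesssim h$ imply $|yz|\lesssim gh$. An available $y$ with $y\lesssim0$ satisfies $y\equiv0$.

The constants produced in this section depend only on dimensions, numbers of digits, and the constants in the hypotheses. They do not otherwise depend on $\eta$.

### 3.1 Bits and numerals

A *bit* is a function $b$ such that $b$ and $\bar b$ are available and $b\bar b\equiv0$. A *numeral* is a function $\sum_{j=0}^{k-1}2^j(b_j-b_j')$, where $b_j,b_j'$ are bits and the length $k$ is $\ell^{O(1)}$. Numerals are $\mathcal O(1)$. Binary arithmetic is used to reason about signs of squares in algebraic proof systems by Alekseev, Grigoriev, Hirsch and Tzameret [1]. The next two lemmas adapt that idea.

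**Lemma 3.1** *Products of bits are bits. Sums and products of polynomially many matrices of numerals are matrices of numerals. The coefficients of the characteristic polynomial of such a matrix are numerals.*

**Proof.** A *gate* evaluates the multilinear extension of a Boolean function at three bits. Its value $b$ is the sum of some of the eight products of three literals, and $\bar b$ is the sum of the others. Each term of $b\bar b$ contains a bit times its complement. So $b$ is a bit, obtained in bounded depth, and the constant in $b\bar b\equiv0$ grows by a factor of at most 16. In particular, products of bits are bits.

We now run the standard parallel adders. It suffices to treat unsigned numerals $\sum_j2^jb_j$. The parity and majority gates satisfy

$$b+b'+b''=\mathrm{par}(b,b',b'')+2\,\mathrm{maj}(b,b',b'')$$

identically, because both sides are multilinear and agree on $\{0,1\}^3$. So one layer of gates turns a sum of three numerals into an equal sum of two.

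To add two numerals, use the carries $c_0=0$, $c_{j+1}=\mathrm{maj}(b_j,b_j',c_j)$ and the digits $\mathrm{par}(b_j,b_j',c_j)$. Each map $c_j\mapsto c_{j+1}$ has the form $c\mapsto pc+p'\bar c$ with bits $p,p'$. Two such maps are composed by two gates, so all carries are found in logarithmic depth.

Thus a sum of polynomially many numerals, or a product of two, is rewritten exactly as a numeral in depth $O(\log\ell)$. Its length is the maximum, respectively the sum, of the given lengths, plus $O(\log\ell)$. Balanced multiplication and Berkowitz's formula give the remaining claims. □

Below, $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Lemma 3.2** *For each vector or matrix $r$ of numerals there is a bit $\zeta=\zeta(r)$ with*

$$\bar\zeta r\equiv0,\qquad\zeta\lesssim\|r\|^2.$$

*Consequently $0\lesssim\|r\|^2$. Moreover, if $\pi$ is a bit with $\pi\|r\|^2\equiv0$, then $\pi\zeta\equiv0$ and $\pi r\equiv0$.*

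**Proof.** First let $r=\sum_j2^js_j$ be a scalar, with $s_j=b_j-b_j'$. Then $|s_j|\preceq1$. The bit $\nu_j=b_j\bar b_j'+\bar b_jb_j'$ satisfies $\nu_j\equiv s_j^2$ and $\bar\nu_js_j\equiv0$. Put

$$\chi_j=\nu_j\prod_{l>j}\bar\nu_l,\qquad \zeta=\sum_j\chi_j=1-\prod_l\bar\nu_l,\qquad u_j=2^j+s_j\sum_{l<j}2^ls_l .$$

Then $\bar\zeta r\equiv0$ and $u_j\succeq1$. Also $\chi_js_j^2\equiv\chi_j$ and $\chi_js_jr\equiv\chi_ju_j$. Therefore

$$r^2\equiv\sum_j\chi_j(s_jr)^2\equiv\sum_j\chi_ju_j^2\succeq\zeta.$$

For a vector, let $\zeta_i=\zeta(r_i)$ and $\bar\zeta=\prod_i\bar\zeta_i$. By (4), $\zeta\preceq\sum_i\zeta_i\lesssim\|r\|^2$. The last claim follows from $\pi\zeta\lesssim\pi\|r\|^2$ and $r\equiv\zeta r$. □

### 3.2 A generalized inverse

We next evaluate Decell's formula [3] for the pseudoinverse, with the rank selected by bits.

**Lemma 3.3** *Let $W$ be a matrix of numerals.*

*(a) There are a function $\delta\succeq1$, congruent to a numeral, and a symmetric matrix $S=\mathcal O(1)$, such that $\delta S$ is a matrix of numerals and $WW^TSW\equiv W$.*

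*(b) Let $E=I-WW^TS$ and let $f$ be a vector of numerals. There are a bit $\beta$ and a vector $y=\mathcal O(1)$ with $\bar\beta Ef\equiv0$ and $y^TEf\equiv\beta$.*

**Proof.** (a) Let $H=WW^T$ have order $k$, and write $\det(tI+H)=\sum_jc_jt^{k-j}$. The matrices $B_j=\sum_{l=0}^jc_{j-l}(-H)^l$ are symmetric matrices of numerals that commute with $H$. We have $B_0=I$ and $HB_{j-1}=c_jI-B_j$. The Cayley–Hamilton theorem gives $B_k=0$.

Put $\zeta_j=\zeta(B_jW)$ for $j<k$, and $\zeta_k=0$. The bits $\pi_j=\zeta_0\cdots\zeta_{j-1}\bar\zeta_j$, $0\le j\le k$, add up to one and satisfy $\pi_jB_jW\equiv0$.

Fix $j\ge1$ and let $\pi=\pi_j(1-\zeta(c_j))$. Then $\pi H^2B_{j-1}=\pi(c_jH-B_jH)\equiv0$, so $\pi\|HB_{j-1}\|^2\equiv0$. By Lemma 3.2, $\pi HB_{j-1}\equiv0$, and hence $\pi\|B_{j-1}W\|^2\equiv0$. A second use of that lemma gives $\pi\zeta_{j-1}\equiv0$. Since $\zeta_{j-1}$ is a factor of $\pi$, we get $\pi\equiv0$.

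It follows that $\pi_j\equiv\pi_j\zeta(c_j)\lesssim\pi_jc_j^2$. For $j=0$ we have $\pi_0=\pi_0c_0^2$. So the numeral $\delta_0=\sum_j\pi_jc_j^2$ satisfies $\delta:=\delta_0+C\eta\succeq1$ for some constant $C$. With $S=\delta^{-1}\sum_{j\ge1}\pi_jc_jB_{j-1}$ we obtain

$$\delta HSW=\sum_{j\ge0}\pi_jc_j(c_jI-B_j)W\equiv\delta W.$$

(b) The vector $r=\delta_0f-H(\delta S)f$ consists of numerals, and $Ef\equiv r/\delta$. Let $\beta=\zeta(r)$, so that $\bar\beta Ef\equiv0$. For a suitable constant $C$, the function $g=\bar\beta+\|r\|^2+C\eta$ satisfies $g\succeq1$ and $\beta g\equiv\|r\|^2$. Take $y=\delta r/g$. □

## 4 The Order of Magnitude of a Pivot

In this section and the next, $A$ is an integer matrix of full row rank with columns $a_1,\dots,a_n$, and $M=ADA^T$.

### 4.1 Layers without sorting

As in the layered least squares method of Vavasis and Ye [19], we separate large from small weights at each gap. Ratios of symmetric functions take the place of the sorted weights. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in $d$, and let $N$ be the least power of two with $N\ge n$. Put

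$$\tau_k=\sigma_k/\sigma_{k-1}\quad(1\le k\le n),\qquad\eta_k=(\tau_{k+1}/\tau_k)^N\quad(1\le k<n).$$

**Lemma 4.1** *The $\tau_k$ are available, $\tau_{k+1}\preceq\tau_k$, and $\tau_n\preceq d_i\preceq\tau_1$. For $1\le k<n$ there are functions $p_{ik}$, with $p_{ik}$ and $\bar p_{ik}$ available, such that*

$$p_{ik}=\mathcal O(d_i/\tau_k),\qquad\bar p_{ik}=\mathcal O(\tau_{k+1}/d_i),\qquad p_{ij}\,\bar p_{ik}=\mathcal O(\eta_k)\quad(j\le k). \tag{5}$$

**Proof.** One stage computes all coefficients of $\prod_i(1+sd_i+td_i^2)$ as a polynomial in $s$ and $t$. They include the $\sigma_k$. The polynomial $\sigma_k^2-\sigma_{k-1}\sigma_{k+1}$ is a nonnegative combination of them, since a monomial in it with $2r$ variables of exponent one has coefficient $\binom{2r}r-\binom{2r}{r-1}$. Thus $\tau_{k+1}\preceq\tau_k$. The bounds on $d_i$ follow from $\tau_1=\sum_id_i$ and $1/\tau_n=\sum_i1/d_i$.

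Let $\alpha=d_i/\tau_k$ and $\beta=\tau_{k+1}/d_i$. With a prime denoting omission of $d_i$,

$$\alpha+\beta-1=(d_i^2\sigma'_{k-2}+\sigma'_{k+1}/d_i)/\sigma_k,$$

so $\alpha+\beta\succeq1$. By (3), $(g+h)^2\preceq3(g^2+h^2)$ for available $g,h$. Using this $\log_2N$ times gives $\alpha^N+\beta^N\succeq3^{1-N}$.

Let $p_{ik}=\alpha^N/(\alpha^N+\beta^N)$. Then $p_{ik}=\mathcal O(\alpha^N)$ and $\bar p_{ik}=\mathcal O(\beta^N)$. The first two relations in (5) follow from Lemma 2.1(c). The third follows from $p_{ij}\bar p_{ik}=\mathcal O((\tau_{k+1}/\tau_j)^N)$ and $\tau_k\preceq\tau_j$. □

The next lemma combines information from several gaps.

**Lemma 4.2** *Let $0\le k<n$ and $b_0=1$. Suppose that $w,b_1,\dots,b_k$ are $\mathcal O(1)$ and that $\bar b_lw=\mathcal O(\eta_l)$ for $1\le l\le k$. Then*

$$\frac w{\tau_{k+1}}=\sum_{j=0}^kh_j\frac{b_j}{\tau_{j+1}}\qquad\text{with }h_j=\mathcal O(1).$$

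**Proof.** Let $w_j=w\,\bar b_{j+1}\cdots\bar b_k$. By (4), $w=\sum_jb_jw_j$. Each $w_j$ is $\mathcal O(1)$, and it is $\mathcal O(\eta_l)$ for $j<l\le k$. Lemma 2.1(c) gives $w_j=\mathcal O(\tau_{k+1}/\tau_{j+1})$. □

### 4.2 Primal and dual estimates

For $f\ne0$, the minimum of $\phi^TD^{-1}\phi$ subject to $A\phi=f$ is $f^TM^{-1}f$. The minimum of $z^TMz$ subject to $f^Tz=1$ is its reciprocal. We construct feasible points for both problems that are optimal up to a factor independent of $D$.

**Proposition 4.3** *Let $f\ne0$ be an integer vector of polynomial length. There are an available $\theta\neq0$ and vectors $\phi,z=\mathcal O(1)$ such that*

$$A\phi=f,\qquad f^Tz=1,\qquad\phi_i=\mathcal O(d_i/\theta),\qquad a_i^Tz=\mathcal O(\theta/d_i).$$

**Proof.** For $k<n$ let $P_k=\mathrm{diag}(p_{1k},\dots,p_{nk})$. By (5), its elements are bits with respect to $\eta_k$. Apply Lemma 3.3 to $W=AP_k$. We obtain $Y_k,y_k=\mathcal O(1)$ and a bit $\beta_k$ such that $E_k=I-AP_kY_k$ satisfies

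$$E_kAP_k=\mathcal O(\eta_k),\qquad\bar\beta_kE_kf=\mathcal O(\eta_k),\qquad y_k^TE_kf-\beta_k=\mathcal O(\eta_k). \tag{6}$$

Let $P_n=I$, $Y_n=A^T(AA^T)^{-1}$ and $E_n=0$. Put $F_0=I$ and $F_k=E_k\cdots E_1$. These products and their subproducts are $\mathcal O(1)$, and

$$I-F_k=A\sum_{j=1}^kP_jY_jF_{j-1}. \tag{7}$$

For $j\le k<n$, (5) and (6) give $E_kAP_j=E_kAP_kP_j+E_kA(I-P_k)P_j=\mathcal O(\eta_k)$. Applying (7) to $F_{k-1}$, we conclude that

$$F_k-E_k=-E_k(I-F_{k-1})=\mathcal O(\eta_k). \tag{8}$$

*The columns.* By (6) and (8), $p_{il}F_la_i=\mathcal O(\eta_l)$. For $l\le k<n$ we may multiply by $E_k\cdots E_{l+1}$ to get $p_{il}F_ka_i=\mathcal O(\eta_l)$. Apply Lemma 4.2 to each element of $F_ka_i$, with $b_l=\bar p_{il}$. By Lemma 4.1, $b_j/\tau_{j+1}=\mathcal O(1/d_i)$ for all $j\ge0$. Hence

$$F_ka_i=\mathcal O(\tau_{k+1}/d_i)\qquad(0\le k<n). \tag{9}$$

*The scale.* For $0\le k<n$ define $\mu_k$, and then $\theta$, by

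$$\frac1{\mu_k}=1+\sum_{l=1}^k\frac1{\beta_l+\eta_l},\qquad\frac1\theta=\sum_{k=0}^{n-1}\frac{\mu_k}{\tau_{k+1}}.$$

By (6) and (8), $F_lf=\mathcal O(\beta_l+\eta_l)$. The same bound then holds for $F_kf$ when $k\ge l$. Lemma 2.1(b) gives $F_kf=\mathcal O(\mu_k)$.

*The vector $\phi$.* Let $\phi=\sum_{j=1}^nP_jY_jF_{j-1}f$, which is $\mathcal O(1)$. Since $F_n=0$, (7) gives $A\phi=f$. By (5) and $1\preceq d_i/\tau_n$,

$$\phi_i=\mathcal O\Big(\sum_j d_i\mu_{j-1}/\tau_j\Big)=\mathcal O(d_i/\theta).$$

*The vector $z$.* Let $y_0=f/\|f\|^2$ and $g_j=y_j^TF_jf$ for $0\le j<n$. Then $g_0=1$ and $g_j=\mathcal O(\mu_j)$. For $l\ge1$ we have $g_l-\beta_l=\mathcal O(\eta_l)$. As $\beta_l$ is a bit, $(1-g_l^2)(\beta_l+\eta_l)=\mathcal O(\eta_l)$. For $l\le k$ we also have $\mu_k\preceq\beta_l+\eta_l$, so $(1-g_l^2)\mu_k=\mathcal O(\eta_l)$.

Apply Lemma 4.2 with $w=\mu_k$ and $b_l=g_l^2$, and sum over $k$. This gives $1/\theta=\sum_jh_jg_j^2/\tau_{j+1}$ with $h_j=\mathcal O(1)$. Set

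$$z=\theta\sum_{j=0}^{n-1}\frac{h_jg_j}{\tau_{j+1}}F_j^Ty_j.$$

Then $f^Tz=1$. The bound $g_j=\mathcal O(\mu_j)$ gives $z=\mathcal O(1)$, and (9) gives $a_i^Tz=\mathcal O(\theta/d_i)$. □

## 5 Exact Computation of the Pivots

### 5.1 Scaled minors

Let $M=L\Lambda L^T$, and let $A_j$ consist of the first $j$ rows of $A$. Apply Proposition 4.3 to $A_j$ and the last unit vector of $\mathbf R^j$, obtaining $\theta_j,\phi^j,z^j$. The vectors $z^j$, padded with zeros, are the rows of a unit lower triangular matrix $Z$. With $\Theta=\mathrm{diag}(\theta_j)$, the matrix $U=\Theta^{-1}ZAD$ is $\mathcal O(1)$.

Let $U_j$ consist of the first $j$ rows of $U$, and put $G_j=U_jA_j^T$. Since $Z$ is unit lower triangular,

$$\Delta_j:=\det G_j=\prod_{l\le j}\frac{\lambda_l}{\theta_l},\qquad G_j^{-1}U_j=(A_jDA_j^T)^{-1}A_jD. \tag{10}$$

We set $\Delta_0=1$. By Lemma 2.1(a), $\Delta_j=\mathcal O(1)$. It remains to make $\Delta_j$ itself available.

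Fix $j$. Write $B=A_{j-1}$, let $a^T$ be row $j$ of $A$, and put $X=\mathrm{diag}(x_i)=D/\theta_j$, $w=A_j^Tz^j$ and $\phi=\phi^j$. Terms containing $B$ are absent when $j=1$. The projection $\Pi=B^T(BDB^T)^{-1}BD$ satisfies $X\Pi=\Pi^TX$, and by (10),

$$\Delta_{j-1}\Pi=B^T\mathrm{adj}(G_{j-1})U_{j-1}=\mathcal O(1).$$

Define $v=\Delta_{j-1}(I-\Pi)w=\Delta_{j-1}(I-\Pi)a$. Both $w-a$ and $v-\Delta_{j-1}a$ equal $B^T$ times an $\mathcal O(1)$ vector. Since $\lambda_j=a^TD(I-\Pi)a$, we have

$$BXv=0,\qquad a^TXv=\Delta_j,\qquad B\phi=0,\qquad a^T\phi=1. \tag{11}$$

The vectors $w$, $Xw$, $\phi$, $X^{-1}\phi$, $v$ and $Xv=\Delta_{j-1}(I-\Pi^T)Xw$ are all $\mathcal O(1)$. So there is an integer constant $C$, fixed for the rest of this section and the same for all $j$, with

$$|v_i|,\ |w_i|\preceq\frac C{1+x_i},\qquad|\phi_i|\preceq\frac{Cx_i}{1+x_i}. \tag{12}$$

### 5.2 Rounding the weights

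To apply Lemma 3.2 we must replace the weights by numerals. No continuous function rounds all inputs correctly. We therefore use several shifted grids, as in [11], and give little weight to a grid if some input lies near one of its thresholds. Let $R=2n+1$.

**Lemma 5.1** *Let $\epsilon,\kappa\le1$ be constants, and suppose that $\epsilon^2\preceq y_i\preceq2\epsilon^{-2}$ for $i=1,\dots,n$. There are available $\pi_1,\dots,\pi_R\preceq1$ with $\sum_s\pi_s\succeq1$, and an integer constant $c$, with the following property. For each $s$, taking $\eta=\kappa/(\kappa+\pi_s)$, there are functions $\omega_i$ such that $c\,\omega_i$ is a numeral and*

$$\epsilon/2\preceq\omega_i\preceq4/\epsilon,\qquad|y_i/\omega_i^2-1|\lesssim1/(16n).$$

*The integer $c$, the lengths of the numerals and the implied constants do not depend on $\kappa$.*

**Proof.** Let $r=1+1/(128nR)$, so that $r^{2R+2}\le1+1/(16n)$. Put $g_h=\epsilon r^h$ for integers $h$, and let $H$ be the least index with $g_H\ge2/\epsilon$. Let $p\ge2$ be the least integer with $r^{-2p}\le\kappa$. Both $H$ and $p$ are $\ell^{O(1)}$.

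For $y=y_i$ define

$$b_h=\frac{y^p}{y^p+g_h^{2p}}\quad(1\le h\le H),$$

with $b_h=1$ for $h\le0$ and $b_h=0$ for $h>H$. The differences $b_h-b_{h+1}$ are available and add up to one. Moreover

$$b_h\bar b_k\preceq\kappa\ \ (k<h),\qquad\bar b_h\,y\preceq r^2g_h^2(\bar b_h+\kappa),\qquad b_h\,g_h^2\preceq r^2y\,(b_h+\kappa). \tag{13}$$

For indices in $[1,H]$, the first relation follows from $b_h\preceq(y/g_h^2)^p$ and $\bar b_k\preceq(g_k^2/y)^p$. For the second, apply $g\preceq1+g^p$ to $g=y/(r^2g_h^2)$ and multiply by $\bar b_h$. The third is symmetric. For other indices, each relation is trivial or follows from the bounds on $y$.

Let $I_s$ be the set of integers congruent to $s$ modulo $R$, and put

$$\alpha_{is}=\sum_{h\in I_s}(b_{h-1}-b_{h+1}),\qquad\pi_s=\prod_i\bar\alpha_{is}.$$

Both $\alpha_{is}$ and $\bar\alpha_{is}$ are sums of differences $b_h-b_{h+1}$, and $\sum_s\alpha_{is}=2$. By (4), $\sum_s\pi_s\succeq R-2n=1$.

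Fix $s$, and note that $\kappa\preceq2\eta$. For $h\in I_s$ we have $\pi_s\preceq\bar\alpha_{is}\preceq\bar b_{h-1}+b_{h+1}$. By (13), $\pi_sb_h\bar b_h\preceq2\kappa$. Hence $b_h\bar b_h\preceq3\eta$, and $b_h$ is a bit.

For $h\in I_s$ with $-R<h\le H$, let $o_h=b_h-b_{h+R}$. These functions are available and add up to one. They satisfy $o_h\preceq b_h$ and $o_h\preceq\bar b_{h+R}$. Put $\omega_i=\sum_ho_hg_h$, and let $c$ be a common denominator of $g_{1-R},\dots,g_H$. Then $c\,\omega_i$ is a numeral, and $\epsilon/2\preceq\omega_i\preceq4/\epsilon$.

For $k<h$ we have $o_ho_k\preceq b_h\bar b_{k+R}\equiv0$. So $o_h^2\equiv o_h$ and $\omega_i^2\equiv\sum_ho_hg_h^2$. Multiply the second relation of (13), at index $h+R$, by $o_h/\bar b_{h+R}\preceq1$. Multiply the third, at index $h$, by $o_h/b_h\preceq1$. Summing over $h$ gives $y\lesssim r^{2R+2}\omega_i^2$ and $\omega_i^2\lesssim r^2y$. Division by $\omega_i^2$ completes the proof. □

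### 5.3 An approximate recurrence

Proving the pivots positive one after another would cost depth at least $m$. We obtain instead a linear recurrence whose coefficients can be found in parallel.

**Lemma 5.2** *Let $K=200n^3C^2$, and let $\epsilon\le1/K$ be any constant. For each $j$ there is a function $\rho_j$ with*

$$1/K\preceq\rho_j\preceq K,\qquad|\Delta_j-\rho_j\Delta_{j-1}|\preceq K\epsilon.$$

**Proof.** We confine the weights to a bounded range by setting $y_i=\epsilon^2+x_i/(1+\epsilon^2x_i)$. Directly from this formula,

$$\epsilon^2\preceq y_i\preceq2\epsilon^{-2},\qquad\frac{x_i}{1+x_i}\preceq y_i\preceq1+x_i,\qquad|x_i-y_i|\preceq\epsilon^2(1+x_iy_i). \tag{14}$$

Apply Lemma 5.1, with $\kappa$ to be chosen at the end. Fix $s$ and the corresponding $\eta$. The constants implied by $\equiv$ and $\lesssim$ below may depend on $\epsilon$, but not on $\kappa$.

*Step 1: scaling.* Let $Y=\mathrm{diag}(y_i)$, $\Omega=\mathrm{diag}(\omega_i)$, $\Gamma=Y\Omega^{-2}-I$, $q=\Omega v$ and $\xi=\Omega^{-1}(X-Y)v$. All of these are $\mathcal O(1)$, and

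$$\Omega^{-1}Xv=(I+\Gamma)q+\xi. \tag{15}$$

By (3), (14) and Lemma 5.1,

$$\frac{\omega_i}{1+x_i}\lesssim\frac{1+2y_i}{1+x_i}\preceq3,\qquad\frac{x_i}{(1+x_i)\omega_i}\preceq1+\frac{y_i}{\omega_i^2}\lesssim3,\qquad\frac{1+x_iy_i}{(1+x_i)\omega_i}\lesssim\frac1{\omega_i}+2\omega_i\preceq\frac{10}\epsilon.$$

With (12), these give the elementwise bounds

$$|q|,\ |\Omega w|,\ |\Omega^{-1}\phi|\lesssim3C,\qquad|\xi|\lesssim10C\epsilon. \tag{16}$$

*Step 2: the rounded problem.* Apply Lemma 3.3(a) to $W=cB\Omega$, and put $P=W^TSW$ and $h=(I-P)\Omega a$. Then $P$ is symmetric, $P^2\equiv P$, and $(I-P)\Omega B^T\equiv0$. Hence

$$(I-P)q\equiv\Delta_{j-1}h,\qquad(I-P)\Omega w\equiv h. \tag{17}$$

By (11), $P$ annihilates $\Omega^{-1}Xv$ and $\Omega^{-1}\phi$. Therefore

$$h^T\Omega^{-1}Xv=\Delta_j,\qquad h^T\Omega^{-1}\phi=1. \tag{18}$$

Any integer combination of $1$ and the elements of $P$ and $h$ is congruent to a numeral divided by $c\delta$. By Lemma 3.2, its square is $\gtrsim0$. With $e_i$ the unit vectors,

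$$2(1\pm P_{il})\equiv\|Pe_l\pm e_i\|^2+\|(I-P)e_l\|^2,$$

so $|P_{il}|\lesssim1$. By (16) and (17), $|h_i|\lesssim6nC$. Let $t=3nC$. The squares $(h_i\pm h_l)^2$ and $(th_i\pm1)^2$ give

$$|h_ih_l|\lesssim\tfrac12(h_i^2+h_l^2),\qquad|h_i|\lesssim\tfrac12(th_i^2+1/t). \tag{19}$$

From (16), (18) and (19) we get $1\lesssim\frac92nC^2\|h\|^2+\frac12$. Thus

$$1/(9nC^2)\lesssim\|h\|^2\lesssim36n^3C^2. \tag{20}$$

*Step 3: undoing the rounding.* Multiplying (15) by $P$ gives $Pq=-P\Gamma q-P\xi$. Together with (17), this yields

$$(I+P\Gamma)q\equiv\Delta_{j-1}h-P\xi. \tag{21}$$

For $l\ge1$ we have $|(P\Gamma)^l|\lesssim16^{-l}/n$. Let $k$ be the least integer with $16^{-k}\le\epsilon$. Put $T=\sum_{l=0}^{k-1}(-P\Gamma)^l$ and $E=(I+\Gamma)T-I$. Then $|E|\lesssim1/(2n)$. Multiplying (21) by $T$ gives

$$q\equiv\Delta_{j-1}Th-TP\xi+(-P\Gamma)^kq.$$

Define $\rho^{(s)}=h^T(I+E)h$. Substitution in (15) and (18) shows that

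$$\Delta_j-\rho^{(s)}\Delta_{j-1}\equiv h^T\big[\xi-(I+E)P\xi+(I+\Gamma)(-P\Gamma)^kq\big].$$

In the sense of $\lesssim$, the three vectors in brackets are bounded elementwise by $10C\epsilon$, $15nC\epsilon$ and $6C\epsilon$. The right side is therefore bounded by $186n^3C^2\epsilon$. Also, (19) gives $|h^TEh|\lesssim\frac12\|h\|^2$. Using (20), we arrive at

$$2/K\lesssim\rho^{(s)}\lesssim K-1,\qquad|\Delta_j-\rho^{(s)}\Delta_{j-1}|\lesssim(K-1)\epsilon. \tag{22}$$

*Step 4: averaging over the grids.* There is a constant $C'\ge1$, independent of $s$ and $\kappa$, such that each relation in (22) holds with $\preceq$ after $C'\kappa/(\kappa+\pi_s)$ is added to its right side. Multiply these relations by $\tilde\pi_s=\pi_s/\sum_{s'}\pi_{s'}$ and sum over $s$. Since $\tilde\pi_s\preceq\pi_s$, the added terms have a sum $\preceq RC'\kappa$. Choose $\kappa=\epsilon/(RC')$. Then $\rho_j=\sum_s\tilde\pi_s\rho^{(s)}$ has the required properties. □

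Since $K$ does not depend on $\epsilon$, we may take $\epsilon=1/(2mK^{2m})$. The identity

$$\Delta_j-\rho_1\cdots\rho_j=\sum_{l=1}^j\rho_{l+1}\cdots\rho_j\,(\Delta_l-\rho_l\Delta_{l-1})$$

then gives $|\Delta_j-\rho_1\cdots\rho_j|\preceq\frac12K^{-m}$. As $\rho_1\cdots\rho_j\succeq K^{-m}$, we obtain $\Delta_j\succeq\frac12K^{-m}$.

In particular the exact function $\Delta_j$ is available, and so is $\lambda_j=\theta_j\Delta_j/\Delta_{j-1}$. Column $j$ of $L$ equals $AD(I-\Pi)a/\lambda_j=AXv/\Delta_j$, which is $\mathcal O(1)$. We have used a bounded number of stages, and have proved the following.

**Theorem 5.3** *Let $A$ be an integer matrix of full row rank and encoding length $\ell$, and let $ADA^T=L\Lambda L^T$. In polynomial time one can write a subtraction-free program of size $\ell^{O(1)}$ and depth $O(\log^2\ell)$ in which all pivots are available and $L=\mathcal O(1)$.*

## 6 The Normal Equations of a Convex QP

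### 6.1 Proof of Theorem 1.1

We use the embedding of Goldfarb and Scheinberg [8, Section 3]. Symmetric elimination gives $Q=V\Sigma V^T$ in polynomial time, with $V$ rational and $\Sigma$ rational, diagonal and positive. Append unit rows to $A$ to get a nonsingular matrix $\tilde A$. Let $J$ be the permutation matrix that reverses the coordinates, and put $A_*=J\tilde A^{-T}[I,\ V]$. Then

$$J\tilde A^{-T}(Q+D)\tilde A^{-1}J=A_*\,\mathrm{diag}(D,\Sigma)\,A_*^T=L_*\Lambda_*L_*^T.$$

Clear the denominators of $A_*$ and apply Theorem 5.3, with the elements of $\Sigma$ as constant inputs. Then $\Lambda_*$ is available and $L_*=\mathcal O(1)$. Hence $L_*^{-1}=\sum_{l=0}^{n-1}(I-L_*)^l=\mathcal O(1)$.

The Cholesky factors of $\tilde A(Q+D)^{-1}\tilde A^T$ are $JL_*^{-T}J$ and $J\Lambda_*^{-1}J$. Their leading $m\times m$ blocks are the factors in (1). So the pivots of (1) are available, and its factor $L$ is $\mathcal O(1)$.

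It remains to sharpen the bound on $L_{ij}$. Fix $i>j$, and let $\beta=L_{ij}\lambda_j$ be element $(i,j)$ of $M$ after $j-1$ elimination steps. We apply the result just proved to several matrices, each beginning with the first $j-1$ rows of $A$.

Appending rows $j$ and $i$, in either order, gives

$$|\beta|\preceq C_0\lambda_j,\qquad|\beta|\preceq C_0s_{ij},$$

where $C_0=2^k$ and $k=\ell^{O(1)}$. Next let $t\in\{2^{-k},\dots,2^k\}$ be a power of two, and append $t$ times row $j$ plus or minus row $i$. The last pivot is then $t^2\lambda_j\pm2t\beta+s_{ij}$. Hence

$$|\beta|\preceq\tfrac12(t\lambda_j+s_{ij}/t).$$

At any given $D$, one of these $2k+3$ bounds is at most $2\sqrt{\lambda_js_{ij}}$. If $\sqrt{s_{ij}/\lambda_j}$ lies outside $[1/C_0,C_0]$, one of the first two qualifies. Otherwise take $t$ within a factor two of that number.

Lemma 2.1(b) gives $|\beta|\preceq g$, where $g$ is everywhere at most $2k+3$ times the least of the bounds. We output $L_{ij}^\pm=(g\pm\beta)/(2\lambda_j)$. □

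### 6.2 Proof of Corollary 1.2

Measure the error in a positive quantity $g$ by $|\log(\hat g/g)|$. Before rounding, the error of a sum is at most the larger error of its operands. The error of a product or quotient is at most the sum of their errors. Each rounding adds at most $2\mathbf u$.

An instruction at depth $h$ therefore has error at most $2^{h+2}\mathbf u$. For $h=O(\log^2\ell)$ this is $\ell^{O(\log\ell)}\mathbf u$, which proves the claim about the pivots. After the final subtraction, the absolute error in $L_{ij}$ is at most $\ell^{O(\log\ell)}\mathbf u\,(L_{ij}^++L_{ij}^-)$, and Theorem 1.1 applies. □

### 6.3 Can the depth be reduced?

A substantial improvement would have consequences for Boolean circuits.

**Proposition 6.1** *For each $r$ there is a $\{0,\pm1\}$ matrix $A$ with $O(r^2)$ rows and columns that has the following property. If $\det(ADA^T)$ has a subtraction-free program of depth $h\ge2$, then nonsingularity of $r\times r$ zero-one matrices can be decided by a Boolean circuit of fan-in two and depth $O(h\log h)$.*

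**Proof.** Let the columns of $A$ be the coefficient vectors of the equations $\sum_jy_{ij}=0$, $y_{ij}=z_j$ and $y_{ij}=0$, in the unknowns $y_{ij}$ and $z_j$. Given a zero-one matrix $G$, select all equations of the first kind. Select $y_{ij}=z_j$ if $G_{ij}=1$, and $y_{ij}=0$ otherwise. The selected columns have rank $r^2+r$ exactly when $G$ is nonsingular.

Give them weight $t$, and give the other columns weight one. By the Cauchy–Binet formula, their rank is the degree of $\det(ADA^T)$ in $t$. In a subtraction-free program, the degree of a sum, product or quotient is the maximum, sum or difference of the degrees of the operands. All degrees have absolute value at most $2^h$, so each of these operations has Boolean depth $O(\log h)$. □

Depth $o(\log^2\ell/\log\log\ell)$ in Theorem 1.1 would thus give singularity tests of depth $o(\log^2r)$. The best bound known to us for that problem is the classical $O(\log^2r)$.

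## 7 Applications

In this section all matrices and vectors other than $D$ are fixed and rational. Each function below, unless identically zero, has a subtraction-free program of polynomial size and depth $O(\log^2\ell)$. It can therefore be evaluated to the relative accuracy of Corollary 1.2.

*Support vector machines.* With kernel Hessian $Q$ and label vector $a$, the normal equations matrix is the scalar $a^T(Q+D)^{-1}a$. This is the case $m=1$ of Theorem 1.1. The pivots of $Q+D$ are covered by Theorem 5.3 applied to $[I,\ V]$. No assumption on the rank of $Q$ or on nondegeneracy is needed.

*Portfolio optimization.* In a factor model the covariance matrix is $Q+D$, where $D$ holds the residual variances. When short sales are unrestricted, the least variance of a fully invested portfolio is $1/(e^T(Q+D)^{-1}e)$, with $e$ the vector of ones. Theorem 1.1 covers this quantity for arbitrarily small residual variances.

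*Augmented systems.* A principal minor of $\begin{bmatrix}-(Q+D)&A^T\\A&0\end{bmatrix}$ equals $\pm\det F\cdot\det(BF^{-1}B^T)$, where $F$ is a principal submatrix of $Q+D$ and $B$ is a submatrix of $A$. So the absolute values of the pivots are covered, for any fixed symmetric ordering in which they exist and are nonzero.

*Determinantal polynomials.* If $Q_0,\dots,Q_n$ are symmetric positive semidefinite, factoring each as in Section 6.1 reduces $\det(Q_0+\sum_id_iQ_i)$ to Theorem 5.3. Unfolding the program gives a subtraction-free formula of size $\ell^{O(\log\ell)}$. Carrying numerators and denominators separately gives a program of polynomial size and depth $O(\log^2\ell)$ with a single division. That division cannot be removed, even for spanning tree polynomials [14].

## References

[1] Y. Alekseev, D. Grigoriev, E. A. Hirsch, and I. Tzameret. Semi-algebraic proofs, IPS lower bounds and the τ-conjecture: can a natural number be negative? arXiv:1911.06738, 2019.

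[2] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18:147–150, 1984.

[3] H. P. Decell. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Review*, 7:526–528, 1965.

[4] J. Demmel, I. Dumitriu, O. Holtz, and P. Koev. Accurate and efficient expression evaluation and linear algebra. *Acta Numerica*, 17:87–145, 2008.

[5] R. Fletcher and M. J. D. Powell. On the modification of $LDL^T$ factorizations. *Mathematics of Computation*, 28:1067–1087, 1974.

[6] S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16:1–31, 2016.

[7] D. Goldfarb and K. Scheinberg. A product-form Cholesky factorization method for handling dense columns in interior point methods for linear programming. *Mathematical Programming*, 99:1–34, 2004.

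[8] D. Goldfarb and K. Scheinberg. Solving structured convex quadratic programs by interior point methods with application to support vector machines and portfolio optimization. IBM Research Report RC23773, 2005.

[9] W. K. Grassmann, M. I. Taksar, and D. P. Heyman. Regenerative analysis and steady state distributions for Markov chains. *Operations Research*, 33:1107–1116, 1985.

[10] C. Hertrich, S. Kober, and G. Loho. Arithmetic circuits and neural networks for regular matroids. arXiv:2511.02406; extended abstract in *IPCO*, 2026.

[11] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

[12] P. D. Hough and S. A. Vavasis. Complete orthogonal decomposition for weighted least squares. *SIAM J. on Matrix Analysis and Applications*, 18:369–392, 1997.

[13] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

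[14] S. Jukna and H. Seiwert. Greedy can beat pure dynamic programming. *Information Processing Letters*, 142:90–95, 2019.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[16] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[17] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38:1006–1018, 1990.

[18] S. A. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. on Matrix Analysis and Applications*, 15:1108–1131, 1994.

[19] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.
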